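\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Ordering of Outcomes in\\ Halting Multi-Armed Bandit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We let the halting bandits of Cowan, Katehakis and Ross \cite{CKR} run past the
first halting, and pay the controller according to the order in which their
outcomes appear. If every bandit ends in success or failure, one index policy
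can be coupled with any other policy so as to have at least as many successes
among the first $k$ haltings, for all $k$ at once. For any finite set of
outcomes, we determine all payouts for which some priority rule is always
optimal. As an application, the Gittins policy stochastically maximizes the
number of jobs finished before a geometric deadline.
\end{abstract}

\section{Introduction}

In the {\sl Halting Bandit} models of Cowan, Katehakis and Ross \cite{CKR}, a
controller divides her effort among independent projects, each of which halts
after a random number of activations. A halting may be a completion or a
breakdown, and the first one ends the game. Suppose instead that play goes on.
The controller cannot change how any project ends, but she has some influence
over the order in which the endings occur. How should she play to obtain, say,
five completions before three breakdowns? One might expect the answer to depend
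on the two targets, and on whether she is currently ahead or behind.

It depends on neither. We call the sequence of outcomes, in order of halting,
the {\sl record}, and we consider payouts that are functions of the record. For
{\sl success/failure} outcomes, the solo payout index of \cite{CKR} is optimal
simultaneously for every payout that favors early successes
(Theorem~\ref{thm:sure}). An almost-sure optimality result is proved in
\cite[Theorem 1]{CKR} for the first halting and non-increasing reward
processes. Ours holds under a coupling, for all haltings and arbitrary
processes. For {\sl general} outcomes, an index policy is optimal whenever the
effect of exchanging two adjacent entries of the record is a $2\times2$
determinant times a suitably positive weight (Theorem~\ref{thm:main}). The
weight may depend on all the other entries, past and future. For finitely many
outcomes this condition is also necessary (Theorem~\ref{thm:converse}).

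Among related work, the closest results concern additive payouts. The theorem of
Gittins \cite{Git} has a counterpart for Markov chains played until one reaches
a target, due to Dumitriu, Tetali and Winkler \cite{DTW}. Gupta, Jiang, Scully
and Singla \cite{GJSS} extend it to the case in which $k$ chains, or a basis of
a matroid, must be finished; see also Scully and Terenin
\cite[Appendix A.2]{ST}. In the Markov case these results maximize the
\emph{expected} number of successes among the first $k$ haltings, but they do
not address its distribution. Multiplicative payouts are treated by Nash
\cite{Nash} and by Denardo, Park and Rothblum \cite{DPR}. Righter and
Shanthikumar \cite{RS} give conditions under which simple index rules
stochastically maximize the number of jobs correctly completed before a random
due date. Our application in Section~\ref{sec:more} takes the due date to be
geometric and places no condition on the laws of the jobs. Converse theorems
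for Pandora's problem are given by Olszewski and Weber \cite{OW}, who also
solve a nonlinear problem with two-point prizes, and by Choi \cite{Choi}. There
each box is opened in one step, and the payoff does not depend on the order of
the discoveries.

Our single-bandit tools are classical. The running minimum of the index is the
prevailing charge of Weber \cite{Web}; for general filtrations see El Karoui
and Karatzas \cite{EK}. The plan of guessing the value and checking it one
activation at a time goes back to Whittle \cite{Whi}, and is carried out with
running minima in \cite{ST}. The usual upper bound, which replaces rewards by
prevailing charges under an arbitrary policy, is false for our payouts
(Remark~\ref{rem:false}). We therefore use the running minima only to
\emph{sort} the outcomes, and we compare the sorted records before and after
one activation.

The paper is organized as follows. Section~\ref{sec:model} sets up the model.
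Section~\ref{sec:main} proves the index theorem and its almost-sure form, and
Section~\ref{sec:converse} proves the converse. Section~\ref{sec:more} treats
products of rewards, deadlines, void outcomes, matroid constraints and
collective payouts. Three technical proofs are deferred to
Section~\ref{sec:aux}.

\section{Problem Formulation}\label{sec:model}

\subsection{Probability Framework}

There are $N\ge2$ bandits. Bandit $i$ consists of a probability space
$(\Omega^i,\F^i,\P^i)$ with a filtration $\{\F^i(t)\}_{t\ge0}$, a stopping time
$\sigma^i\ge1$ called its \emph{halting time}, and an
$\F^i(\sigma^i)$-measurable \emph{outcome} $\xi^i$ with values in a standard
Borel space. In the notation of \cite{CKR} one may take
$\xi^i=X^i_{\sigma^i}$. We work on the product of these spaces, so that the
bandits are independent. For $\mathbf t=(t^1,\dots,t^N)$ we write
$\G(\mathbf t)=\bigotimes_i\F^i(t^i)$, and $\G_0=\G(0,\dots,0)$.

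\medskip
{\bf Assumption 1:} $\P^i(\sigma^i<\infty)=1$ for each $i$.
\medskip

In each round $s=0,1,\dots$ a policy $\pi$ activates one bandit $\pi(s)$. The
\emph{local time} $T^i_\pi(s)$ is the number of activations of bandit $i$
before round $s$, and the bandit is \emph{live} if $T^i_\pi(s)<\sigma^i$. Only
live bandits may be activated, and play continues until none is left, which
takes $\sum_i\sigma^i$ rounds. Policies are non-anticipatory: the event
$\{\pi(0)=i_0,\dots,\pi(s)=i_s\}$ belongs to $\G(\mathbf t)$, where $t^i$
counts the occurrences of $i$ among $i_0,\dots,i_{s-1}$.

\begin{remark}
We do not need the assumption of \cite{CKR} that every activation has a
positive chance of halting. Randomized policies are covered by conditioning on
the randomization.
\end{remark}

\subsection{Records and Their Payouts}

The \emph{record} $W_\pi$ is the word of length $N$ that lists the outcomes in
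the order in which the bandits halt under $\pi$. Given a measurable function
$f$ of the record, the \emph{value} of $\pi$ is
\begin{equation}
V_\pi(f)=\E\big[f(W_\pi)\,\big|\,\G_0\big].
\end{equation}
In Theorem~\ref{thm:main} each entry may carry the label of its bandit, so that
$f$ may depend on who halted as well as on how. A record is then a word with
exactly one entry from each bandit.

\begin{example}\label{ex:one}
Take three identical bandits with outcomes $1$ (success) and $0$ (failure). The
first activation of a bandit ends in success with probability $1/3$. Otherwise
the bandit halts on its second activation, in success with probability $1/4$.
Let $f(w)=w_1w_2$, so that two successes are wanted before any failure. Running
the bandits to the end one after another produces three fair coins, and has
value $1/4$. Activating every bandit once before returning to any has value
\[
\frac7{27}+\frac{12}{27}\cdot\frac14+\frac8{27}\cdot\frac1{16}=\frac7{18}.
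\]
\end{example}

\section{Maximizing Record Payouts}\label{sec:main}

\subsection{Exchange Payouts}

A \emph{score} is a measurable map $z=(r,q)$ from outcomes to
$\R\times[0,\infty)$. For a law $\nu$ under which $z$ is integrable, put
$z(\nu)=\int z\,d\nu$. For $\zeta,\zeta'\in\R^2$, put
\[
[\zeta,\zeta']=\zeta_1\zeta'_2-\zeta_2\zeta'_1 .
\]
A vector has \emph{level} $y\in\R$ if it is a nonnegative multiple of $(y,1)$,
and level $\pm\infty$ if it is a nonnegative multiple of $(\pm1,0)$. Thus the
zero vector has every level, and $[\zeta,\zeta']=0$ whenever $\zeta$ and
$\zeta'$ have a common level. Laws $\nu_1,\dots,\nu_m$ are \emph{ranked} if
$z(\nu_1),\dots,z(\nu_m)$ have levels $y_1\ge\dots\ge y_m$.

\begin{definition}[Exchange Payouts]\label{def:exchange}
A payout $f$ is an \emph{exchange payout} for the score $z$ if there is a
measurable function $g$ with the following two properties.
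\begin{enumerate}
\item[(a)] For every record $(u,a,b,v)$, where $a,b$ are entries and $u,v$ are
possibly empty words,
\begin{equation}\label{eq:exchange}
f(u,a,b,v)-f(u,b,a,v)=[z(a),z(b)]\,g(u,v).
\end{equation}
\item[(b)] For every $u$ and all ranked laws $\nu_1,\dots,\nu_m$ for the
entries of $v$,
\begin{equation}\label{eq:positive}
\int g(u,v)\,\nu_1(dv_1)\cdots\nu_m(dv_m)\ge0
\end{equation}
whenever the integral converges absolutely.
\end{enumerate}
\end{definition}

Condition (b) holds in particular if $g\ge0$. The main case is that of real
outcomes with $z(a)=(a,1)$. Then $[z(a),z(b)]=a-b$, and laws are ranked when
their means are non-increasing.

\medskip
{\bf Assumption 2:} Each $z(\xi^i)$ is integrable, and so are $f$ and $g$ when
the outcomes are substituted into them in any fixed order.

\subsection{Indices and Final Indices}

This subsection concerns a single bandit, and we drop the superscript $i$.

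\begin{definition}[The Index and the Final Index]
On $\{t<\sigma\}$, the \emph{index} at $t$ is
\begin{equation}\label{eq:index}
\rho(t)=\esssup_{\tau>t}\rho(t,\tau),\qquad
\rho(t,\tau)=\frac{\E[r(\xi)\one\{\sigma\le\tau\}\mid\F(t)]}
{\E[q(\xi)\one\{\sigma\le\tau\}\mid\F(t)]}.
\end{equation}
Here $\tau$ ranges over stopping times, and $x/0$ means $+\infty$ if $x\ge0$
and $-\infty$ if $x<0$. The \emph{final index from $t$} is
\[
Y(t)=\min_{t\le n<\sigma}\rho(n),\qquad\text{with $Y(t)=+\infty$ if }t\ge\sigma .
\]
\end{definition}

For $z(a)=(a,1)$, Eq.~\eqref{eq:index} is the ultimate solo payout index of
\cite[Section 5]{CKR}. Note that $Y(t)$ depends on the future of the bandit.
For real $y$, define the stopping time
$\tau_y(t)=\min\{n\ge t: n\ge\sigma\text{ or }\rho(n)<y\}$. Then
\begin{equation}\label{eq:event}
\{\sigma\le\tau_y(t)\}=\{Y(t)\ge y\}.
\end{equation}

\begin{proposition}[Threshold Stopping]\label{prop:stop}
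For every real $y$ and every stopping time $\tau\ge t$,
\[
\E\big[(r(\xi)-yq(\xi))\one\{\sigma\le\tau\}\,\big|\,\F(t)\big]\le
\E\big[(r(\xi)-yq(\xi))\one\{Y(t)\ge y\}\,\big|\,\F(t)\big]
\quad(\P\text{-a.e.}).
\]
\end{proposition}

\begin{proposition}[The Final Index is Calibrated]\label{prop:cal}
Almost surely on $\{t<\sigma\}$, the vector
$Z(t)=\E[z(\xi)\mid\F(t),Y(t)]$ has level $Y(t)$.
\end{proposition}

These are versions, for our setting, of the retirement and fair-charge
properties of the Gittins index \cite{Whi,Web,EK}. They are proved in
Section~\ref{sec:aux}.

Suppose now that bandits are sorted by their final indices. Since
$Y(t)\le Y(t+1)$, an activation can only move a bandit forward in this order.
The next proposition shows that overtaking a rival in this way is, on average,
never a gain.

\begin{proposition}[The Effect of One Activation]\label{prop:step}
Let $\zeta$ be a fixed vector of level $y\in[-\infty,\infty]$, and let
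$D\in\F(t)$ with $D\subset\{t<\sigma\}$. Let $\lhd$ stand for either $<$ or
$\le$, and put
\begin{equation}\label{eq:delta}
\Delta=\one\{Y(t)\lhd y\}-\one\{t+1<\sigma,\ Y(t+1)\lhd y\}.
\end{equation}
Then $\E\big[\one_D\,\Delta\,[\zeta,z(\xi)]\big]\ge0$, with equality if
$\rho(t)\ge y$ on $D$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:cal} at times $t$ and $t+1$, the integral of
$[\zeta,z(\xi)]$ vanishes over $D\cap\{Y(t)=y\}$ and over
$D\cap\{t+1<\sigma,\,Y(t+1)=y\}$. We may therefore take $\lhd$ to be $<$. On
$D$ we have $Y(t)=\min\{\rho(t),Y(t+1)\}$, and so
\[
\Delta=\one\{\rho(t)<y\}\,\one\{Y(t+1)\ge y\}.
\]
This gives the case of equality, which includes $y=-\infty$. If $y=+\infty$,
then $[\zeta,z(\xi)]=\zeta_1q(\xi)\ge0$. If $y$ is finite, put
$\tau=\tau_y(t+1)$. By Eq.~\eqref{eq:event}, the expectation in question is
\[
\zeta_2\,\E\Big[\one_{D\cap\{\rho(t)<y\}}\,
\E\big[(yq(\xi)-r(\xi))\one\{\sigma\le\tau\}\,\big|\,\F(t)\big]\Big].
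\]
It is nonnegative, because $\rho(t,\tau)\le\rho(t)<y$ on the indicated event.
\end{proof}

\subsection{The Optimal Policy}

An \emph{index policy} activates in every round a live bandit with the largest
current index $\rho^i(T^i_\pi(s))$. Ties may be broken in any non-anticipatory
way. Let $W^*$ list the outcomes in non-increasing order of $Y^i(0)$, with ties
broken by label.

\begin{theorem}[The Optimal Record Payout Policy]\label{thm:main}
Let $f$ be an exchange payout for $z$, and let $\pi^*$ be an index policy for
$z$. Under Assumptions 1 and 2, every policy $\pi$ satisfies
\begin{equation}\label{eq:main}
V_\pi(f)\le V_{\pi^*}(f)=\E\big[f(W^*)\,\big|\,\G_0\big]\quad(\P\text{-a.e.}).
\end{equation}
\end{theorem}

The policy $\pi^*$ depends on $f$ only through $z$. We draw the main
consequence of this before turning to the proof.

\begin{theorem}[An Almost-Sure Result for Successes and Failures]\label{thm:sure}
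Let the outcomes lie in $\{0,1\}$, and let $\pi^*$ be an index policy for
$z(a)=(a,1)$. For every policy $\pi$ there are random words $w$ and $w^*$ on a
common probability space, distributed as $W_\pi$ and $W_{\pi^*}$, such that
almost surely
\begin{equation}\label{eq:order}
w_1+\dots+w_k\le w^*_1+\dots+w^*_k\qquad\text{for all }k=1,\dots,N.
\end{equation}
The law of $W_{\pi^*}$ is obtained by drawing $Y^1(0),\dots,Y^N(0)$
independently, sorting them in non-increasing order, and tossing independent
coins with these success probabilities.
\end{theorem}

\begin{proof}
The inequalities \eqref{eq:order} define a partial order on $\{0,1\}^N$. Every
$f$ that is increasing for this order satisfies Eq.~\eqref{eq:exchange} with
\[
g(u,v)=f(u,1,0,v)-f(u,0,1,v)\ge0 .
\]
Hence $\E f(W_\pi)\le\E f(W_{\pi^*})=\E f(W^*)$ for every increasing $f$.
Strassen's theorem \cite{Str} says that two laws on a finite partially ordered
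set which are so ordered on all increasing functions are the marginals of an
almost surely ordered pair. This gives the coupling. Increasing functions span
all functions, so $W_{\pi^*}$ and $W^*$ have the same law. Finally,
$\P(\xi^i=1\mid Y^i(0))=Y^i(0)$ by Proposition~\ref{prop:cal}, and the pairs
$(\xi^i,Y^i(0))$ are independent.
\end{proof}

In particular, $\pi^*$ maximizes the probability of $k$ successes before $l$
failures for all $k,l$ with $k+l-1\le N$, since this is the event
$w_1+\dots+w_{k+l-1}\ge k$. It also maximizes the probability that the
successes never trail the failures. In Example~\ref{ex:one} we have $\rho(0)=1$
and $\rho(1)=1/4$, so the value $7/18$ is optimal.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\pi$. Define the \emph{projected record} $W(s)$ as follows. First list the
outcomes of the bandits that halted before round $s$, in their order of
halting. Then list the outcomes of the live bandits in non-increasing order of
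$Y^j(T^j_\pi(s))$, with ties broken by label. Thus $W(0)=W^*$, and
$W(s)=W_\pi$ once play is over. We show that for every $s$ and every
$A_0\in\G_0$,
\begin{equation}\label{eq:descent}
\E\big[\one_{A_0}\big(f(W(s))-f(W(s+1))\big)\big]\ge0,
\end{equation}
with equality if $\pi$ is an index policy.

\emph{Step 1: Only one entry moves.}
If play is over before round $s$, the integrand vanishes. Split the rest of
$A_0$ into finitely many events by fixing the choices $\pi(0),\dots,\pi(s)$,
the set of bandits halted before round $s$, and the order $j_1,\dots,j_m$ in
which the live bandits other than $i=\pi(s)$ appear in $W(s)$. Let $A$ be one
of these events. On $A$ the local times $t^j=T^j_\pi(s)$ are constant, and the
halted bandits appear in a fixed order, forming a word $u$. Write
$y_k=Y^{j_k}(t^{j_k})$.

On $A$, both $W(s)$ and $W(s+1)$ are obtained by inserting $\xi^i$ somewhere
after $u$ in the word $(u,\xi^{j_1},\dots,\xi^{j_m})$. Let $\lhd_k$ be $\le$ if
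$j_k<i$, and $<$ otherwise. Bandit $i$ comes after $j_k$ in $W(s)$ exactly when
$Y^i(t^i)\lhd_k y_k$. It does so in $W(s+1)$ exactly when $t^i+1<\sigma^i$ and
$Y^i(t^i+1)\lhd_k y_k$. Moving $\xi^i$ one place at a time and using
Eq.~\eqref{eq:exchange}, we obtain on $A$
\begin{equation}\label{eq:sum}
f(W(s))-f(W(s+1))=\sum_{k=1}^m\Delta_k\,[z(\xi^{j_k}),z(\xi^i)]\,g_k .
\end{equation}
Here $\Delta_k$ is given by Eq.~\eqref{eq:delta} for bandit $i$ with
$(t,y,\lhd)=(t^i,y_k,\lhd_k)$, and
\[
g_k=g\big((u,\xi^{j_1},\dots,\xi^{j_{k-1}}),\,
(\xi^{j_{k+1}},\dots,\xi^{j_m})\big).
\]
The weight $g_k$ involves neither bandit $i$ nor bandit $j_k$. In particular
each term is integrable, by independence and Assumption 2.

\emph{Step 2: Averaging over the other live bandits.}
For $l=1,\dots,m$, let $\K^{j_l}$ be generated by $\F^{j_l}(t^{j_l})$ and
$y_l$. For all other $j$, including $j=i$, let $\K^j=\F^j$. Put
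$\K=\bigotimes_j\K^j$. Then $A$, $u$, $\xi^i$ and $\Delta_k$ are
$\K$-measurable. Given $\K$, the outcomes $\xi^{j_1},\dots,\xi^{j_m}$ are
independent, with laws $\nu_l=\P(\xi^{j_l}\in\cdot\mid\K^{j_l})$.

By Proposition~\ref{prop:cal}, almost surely on $A$ the vector
$\zeta^l=z(\nu_l)$ has level $y_l$. Since $y_1\ge\dots\ge y_m$ on $A$, these
laws are ranked there. Integrating $g_k$ first over
$\xi^{j_{k+1}},\dots,\xi^{j_m}$ and using Eq.~\eqref{eq:positive}, we see that
$\bar g_k=\E[g_k\mid\K]$ is nonnegative on $A$. By conditional independence,
the integral over $A$ of the $k$th term of Eq.~\eqref{eq:sum} equals
\begin{equation}\label{eq:term}
\E\big[\one_A\,\bar g_k\,\Delta_k\,[\zeta^k,z(\xi^i)]\big].
\end{equation}

\emph{Step 3: Averaging over the active bandit.}
Fix the sample points of all bandits other than $i$. This fixes $\bar g_k$,
$\zeta^k$ and $y_1,\dots,y_m$. As $\pi$ is non-anticipatory, the section of $A$
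is an event $D\in\F^i(t^i)$, and $D\subset\{t^i<\sigma^i\}$.
Proposition~\ref{prop:step} and Fubini's theorem show that \eqref{eq:term} is
nonnegative. If $\pi$ is an index policy, then on $A$
\[
\rho^i(t^i)\ge\rho^{j_k}(t^{j_k})\ge y_k,
\]
so \eqref{eq:term} is zero. This proves Eq.~\eqref{eq:descent} and its case of
equality.

\emph{Step 4: Passing to the limit.}
Each $|f(W(s))|$ is at most the sum of $|f|$ over the $N!$ orderings of the
outcomes, which is integrable. By Assumption 1, almost surely $W(s)=W_\pi$ for
all large $s$. Summing Eq.~\eqref{eq:descent} and using dominated convergence
gives $\E[\one_{A_0}f(W_\pi)]\le\E[\one_{A_0}f(W^*)]$, with equality for index
policies. As $A_0\in\G_0$ is arbitrary, Eq.~\eqref{eq:main} follows.
\end{proof}

\begin{remark}\label{rem:false}
For additive payouts, the value of any policy is at most what that policy would
earn if each outcome were replaced by its final index. The proofs in
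\cite{Web,GJSS,CKR} rest on bounds of this kind, and here the bound fails. Take
$f(w)=w_1w_2$ and three bandits that halt at once, with success probabilities
$1/2$, $1$ and $0$. Activate the first, followed by the second after a success
and by the third after a failure. This policy has value $1/2$, but it would
earn only $1/4$ after the replacement.
\end{remark}

\section{Characterizing Indexable Payouts}\label{sec:converse}

Theorem~\ref{thm:sure} does not extend to three reward values: neither a sure
reward of $1$ nor a fair draw from $\{0,2\}$ stochastically dominates the
other. We now determine which individual payouts can be solved by an index of
any kind. Fix a finite set $E$ of outcomes, common to all bandits, and a payout
$f:E^N\to\R$ that ignores labels.

Call a bandit \emph{finite} if its sample space is finite and $\F(0)$ is
trivial. After any history that leaves it live, what remains of a finite bandit
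is again a finite bandit. A \emph{one-step} bandit is a finite bandit with
$\sigma=1$, and we identify it with the law of its outcome.

\begin{definition}[Indexability]
A \emph{priority rule} is a total preorder $\succeq$ on finite bandits. It
\emph{solves} a collection of $N$ finite bandits if every policy that always
activates a live bandit with $\succeq$-maximal remainder is optimal. The payout
$f$ is \emph{indexable} if a single priority rule solves every such collection.
\end{definition}

The rule may depend on $f$, and it need not be continuous or even measurable.
Like the Gittins index, it ranks a bandit without reference to the other
bandits or to their outcomes.

\begin{theorem}[Indexable Payouts are Exchange Payouts]\label{thm:converse}
The following are equivalent.
\begin{enumerate}
\item[(i)] $f$ is indexable.
\item[(ii)] Some priority rule solves every collection of $N$ one-step bandits.
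\item[(iii)] $f$ is an exchange payout for some score $z$ on $E$.
\end{enumerate}
\end{theorem}

We regard laws as vectors in $\R^E$, extend scores linearly, and call a vector
\emph{positive} if all its coordinates are positive. The following lemma is
proved in Section~\ref{sec:aux}.

\begin{lemma}\label{lem:dense}
If the score $z$ maps $\R^E$ onto $\R^2$, then every ranked sequence of laws is
a limit of sequences of positive laws with strictly decreasing finite levels.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The index \eqref{eq:index} depends only on the remainder of the bandit, so
(iii) implies (i) by Theorem~\ref{thm:main}. Clearly (i) implies (ii).

Assume (ii). For a word $u$ and vectors $\nu=(\nu_1,\dots,\nu_m)$ with
$|u|+m=N-2$, define
\[
B_{u,\nu}(\mu,\mu')=\sum_{a,b,v}\big(f(u,a,b,v)-f(u,b,a,v)\big)\,
\mu(a)\mu'(b)\prod_{l=1}^m\nu_l(v_l).
\]
This is an alternating bilinear form on $\R^E$, and it depends multilinearly on
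$\nu$. If all these forms vanish, (iii) holds with $g=0$. So suppose that they
do not. In particular $d=|E|\ge2$.

\emph{Step 1: An interchange inequality.}
We claim that
\begin{equation}\label{eq:sign}
B_{u,\nu}(\mu,\mu')\ge0
\end{equation}
for all positive laws with $\mu\succeq\mu'\succeq\nu_1\succeq\dots\succeq\nu_m$.
Take $|u|+1$ copies of $\mu$, followed by $\mu',\nu_1,\dots,\nu_m$. By (ii) it
is optimal to activate them in this order. Modify this policy by exchanging the
last copy of $\mu$ with $\mu'$ whenever the first $|u|$ outcomes spell $u$. The
value falls by $B_{u,\nu}(\mu,\mu')\prod_l\mu(u_l)$, which proves the claim.

\emph{Step 2: Replacing the priority rule by a bilinear form.}
Fix $u_0$ such that $B_{u_0,\nu}\ne0$ for some $\nu$, and let $m_0=N-2-|u_0|$.
Let $\Lambda_n$ be the set of positive laws whose masses are multiples of
$1/n$. A proper linear subspace of $\R^E$ contains at most $n^{d-2}$ points of
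$\Lambda_n$, because a law in it is determined by some $d-2$ of its
coordinates. On the other hand, every nonempty relatively open subset of the
simplex contains of the order of $n^{d-1}$ points of $\Lambda_n$.

For large $n$, list $\Lambda_n$ from lowest to highest priority. Remove from
the bottom $m_0$ consecutive blocks of $n^{d-2}+1$ laws each, and call the rest
$H_n$. By the two counts above, each block spans $\R^E$, and every law is a
limit of laws $\mu^n\in H_n$. By multilinearity we can choose one law from each
block, in descending order of the blocks, to form a sequence $\nu^n$ with
$B_{u_0,\nu^n}\ne0$. Let $B_n$ be this form divided by its norm. Step 1 and
antisymmetry give
\begin{equation}\label{eq:strict}
\mu,\mu'\in H_n,\quad B_n(\mu,\mu')>0\quad\Longrightarrow\quad\mu\succ\mu' .
\end{equation}

Pass to a subsequence along which $B_n\to B\ne0$. Given finitely many positive
laws, approximate each of them from $H_n$. By Eq.~\eqref{eq:strict}, whenever
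$B(\mu,\mu')>0$ the approximants satisfy $\mu^n\succ\mu'^n$ for large $n$. This
has two consequences, which extend to positive vectors by scaling.
\begin{itemize}
\item There is no cycle of positive vectors with $B(\mu_1,\mu_2)$,
$B(\mu_2,\mu_3)$ and $B(\mu_3,\mu_1)$ all positive.
\item For every $u$, of any length, Eq.~\eqref{eq:sign} holds for positive
vectors whenever $B$ is positive on each consecutive pair of the sequence
$\mu,\mu',\nu_1,\dots,\nu_m$.
\end{itemize}

\emph{Step 3: $B$ is a determinant.}
This step is the familiar passage from a transitive skew-symmetric bilinear
preference to weighted utility \cite{Chew,Fish}; we give a direct argument. Let
$\mu$ be positive, and suppose that $B(\mu,x)=B(\mu,x')=0$. For small
$\epsilon>0$ the vectors
\[
\mu+\epsilon x,\qquad\mu+\epsilon x',\qquad\mu-\epsilon(x+x')
\]
are positive, and $B$ equals $\epsilon^2B(x,x')$ on each of the three
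cyclically consecutive pairs. There is no cycle in either direction, so
$B(x,x')=0$. Thus $B$ vanishes on the kernel of $\ell=B(\mu,\cdot)$. Since
$B\ne0$, it follows that $B(\mu,\cdot)\ne0$ for every positive $\mu$.

Fix one such $\mu$, choose $e$ with $\ell(e)=1$, and put $z=(\ell,B(e,\cdot))$.
Decomposing vectors along $e$ and $\ker\ell$ gives $B(x,x')=[z(x),z(x')]$ for
all $x,x'$. The map $z$ is onto $\R^2$ because $B\ne0$, and it vanishes at no
positive vector. It therefore sends the positive vectors to an open convex cone
that omits the origin. Such a cone lies in an open half-plane. After a
rotation, which preserves the bracket, we have $z=(r,q)$ with $q>0$ on positive
vectors. Hence $q\ge0$ on $E$, and $z$ is a score.

For positive vectors, $B(\mu,\mu')>0$ now means that $\mu$ has the higher
level. By Step 2 and Lemma~\ref{lem:dense}, Eq.~\eqref{eq:sign} holds for every
ranked sequence $\mu,\mu',\nu_1,\dots,\nu_m$.

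\emph{Step 4: Every $B_{u,\nu}$ is a multiple of $B$.}
Fix $u$, and positive vectors $\nu_1,\dots,\nu_m$ with strictly decreasing
levels. Let $O$ be the set of positive vectors of higher level than $\nu_1$, or
of all positive vectors if $m=0$. It is open, and it is nonempty because $z$ is
onto. For $\mu\in O$, $x\in\ker z$ and small $\epsilon>0$, the vectors $\mu$
and $\mu+\epsilon x$ are positive and have the same level. So
Eq.~\eqref{eq:sign} applies to them in both orders, and $B_{u,\nu}(\mu,x)=0$.
As $O$ spans $\R^E$, the form $B_{u,\nu}$ factors through $z$. Every
alternating form on $\R^2$ is a multiple of the bracket, so $B_{u,\nu}=cB$.
Applying Eq.~\eqref{eq:sign} to two members of $O$ with different levels gives
$c\ge0$.

The tuples $\nu$ just considered form a nonempty open set. On it the
multilinear map $\nu\mapsto B_{u,\nu}$ takes values in the line $\R B$, so it
does so everywhere. Evaluating at the point masses of a word $v$ gives
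$B_{u,v}=g(u,v)B$ for some number $g(u,v)$, which is Eq.~\eqref{eq:exchange}.
The constant $c$ above is then the integral in Eq.~\eqref{eq:positive}. By
Lemma~\ref{lem:dense}, it is nonnegative for all ranked laws.
\end{proof}

\begin{remark}
Let $E=\{0,1,2\}$ and $N=3$. The payouts $w_1+w_2$ and $w_1w_2$ are indexable,
but $\max(w_1,w_2)$ is not. Indeed, exchanging the last two entries $a,b$
changes it by $a-b$ if $w_1=0$, and by $(a-1)^+-(b-1)^+$ if $w_1=1$. These two
expressions are not proportional.
\end{remark}

\begin{remark}
Condition (b) cannot be replaced by $g\ge0$ in Theorem~\ref{thm:converse}. On
$\{0,1\}^4$ let $f(1100)=f(1010)=2$ and $f(0110)=f(0101)=1$, with $f=0$
elsewhere. For $z(a)=(a,1)$ one finds $g(u,v)\ge0$ if $u$ is nonempty, and
$g(u,v)=v_1-v_2$ if $u$ is empty. So (b) holds, although advancing a success
sometimes raises the payout and sometimes lowers it.
\end{remark}

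\section{Additional Payout Schemes}\label{sec:more}

Each of the following models reduces to Theorem~\ref{thm:main}. Unless stated
otherwise the score is $z(a)=(a,1)$, and ``increasing'' refers to the order
\eqref{eq:order}.

\medskip
{\bf 1.} The \emph{Multi-Affine Payout} model. Let the outcomes be nonnegative
integrable rewards, and let $f$ be affine in each entry. Then
$f(u,a,b,v)-f(u,b,a,v)$ automatically has the form $(a-b)g(u,v)$. So $f$ is an
exchange payout provided that it never decreases when a reward moves ahead of
an adjacent smaller one. The solo payout index policy therefore maximizes, for
every $k$, the expected sum, the expected product, and the expectation of every
elementary symmetric polynomial of the first $k$ rewards.

\medskip
{\bf 2.} The \emph{Deadline} model and the Gittins Index. Job $i$ is finished
by its $c^i$th activation, where $c^i\ge1$ is an arbitrary stopping time. Each
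activation independently fails with probability $1-\beta\in(0,1)$, in which
case it does no work and ends the game. Let $M$ be the number of jobs finished.
By Gittins' theorem, $\E M$ is maximized by giving priority to the largest
\[
\gamma^i(t)=\esssup_{\tau>t}
\frac{\E[\beta^{c^i-t}\one\{c^i\le\tau\}\mid\F^i(t)]}
{1-\E[\beta^{(c^i\wedge\tau)-t}\mid\F^i(t)]}.
\]
We claim that \emph{the same policy maximizes $\P(M\ge k)$ for every $k$.}

Give each job its own sequence of failure coins. Let it halt with outcome $0$
at its first failed activation, or with outcome $1$ if it is finished before
that, and let play continue. Then $M$ is the length of the initial run of ones
in the record, which is an increasing function. Up to the first failed coin, a
stopping time that may look at the coins agrees with one that does not, namely
its value when all coins pass. Hence Eq.~\eqref{eq:index} becomes
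\[
\rho^i(t)=\esssup_{\tau>t}
\frac{\E[\beta^{c^i-t}\one\{c^i\le\tau\}\mid\F^i(t)]}
{1-\E[\beta^{\tau-t}\one\{\tau<c^i\}\mid\F^i(t)]}
=\frac{\gamma^i(t)}{1+\gamma^i(t)} .
\]
The two indices give the same priorities, and Theorem~\ref{thm:sure} proves the
claim.

\medskip
{\bf 3.} The \emph{Void Outcome} model. Suppose that a project may succeed,
fail, or be withdrawn, and that the payout is an increasing function of the
word left when the withdrawals are deleted. Give the three outcomes the scores
$(1,1)$, $(0,1)$ and $(0,0)$. Exchanging a withdrawal with its neighbor changes
nothing, so Eq.~\eqref{eq:exchange} holds with $g\ge0$. One index policy is
again optimal for all such payouts.

\medskip
{\bf 4.} The \emph{Matroid} model. Let the bandits be the elements of a matroid
of rank $n$, with outcomes in $\{0,1\}$. A bandit may be activated only if it
is not spanned by the halted bandits, so play ends with a basis and a record of
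length $n$. We claim that \emph{the coupling \eqref{eq:order}, for $k\le n$,
holds for the policy that activates the permitted bandit of largest index},
with ties broken by label. For example, on a graph this policy stochastically
maximizes the number of successful edges in the resulting spanning tree.

Consider unconstrained play, and \emph{select} a bandit if it is not spanned by
those that halted before it. For increasing $\varphi$ on $\{0,1\}^n$, let $f$
be $\varphi$ applied to the selected outcomes in order. Exchanging adjacent
bandits $i$ and $j$ affects the selection of no other bandit. There are three
cases, determined by $\{i,j\}$ and the set $S$ of earlier bandits.
\begin{itemize}
\item If $S$ spans $i$ or $j$, the selected word does not change.
\item If adding both to $S$ raises the rank by two, two adjacent selected
outcomes are exchanged.
\item Otherwise only the first of the two is selected, and one outcome replaces
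the other.
\end{itemize}
In each case Eq.~\eqref{eq:exchange} holds with $g\ge0$, since the labels in
$u$ and $v$ determine $\{i,j\}$. Every constrained policy extends to an
unconstrained one whose selected word is the original record. Conversely,
deleting the activations of spanned bandits from the unconstrained index policy
leaves the constrained index policy. The claim follows from
Theorem~\ref{thm:main} and Strassen's theorem.

\medskip
{\bf 5.} The \emph{Collective Payout} model. As in \cite{CKR}, let each bandit
carry an adapted process $X$ with $\E\sup_t|X_t|<\infty$, and suppose that
$h_t=\P(\sigma=t+1\mid\F(t))>0$ for $t<\sigma$. Put
$\delta_t=\E[X_{t+1}-X_t\mid\F(t)]$, and assume in addition that
$\E\sum_{t<\sigma}|\delta_t|<\infty$. Then the outcome
$\xi=\delta_{\sigma-1}/h_{\sigma-1}$ is integrable, and on $\{t<\sigma\}$ every
stopping time $\tau\ge t$ satisfies
\[
\E[\xi\one\{\sigma\le\tau\}\mid\F(t)]
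=\E\Big[\sum_{t\le n<\sigma\wedge\tau}\delta_n\,\Big|\,\F(t)\Big]
=\E[X_{\sigma\wedge\tau}-X_t\mid\F(t)].
\]
So Eq.~\eqref{eq:index} is the index of \cite[Theorem 4]{CKR}. With the other
bandits' sample points fixed, the local time of a bandit at the $k$th halting
is a stopping time. The sum of all the processes at the $k$th halting therefore
has the same value as $\sum_iX^i_0+w_1+\dots+w_k$. For $k=1$ we recover
\cite[Theorem 4]{CKR}, under the additional integrability assumption.

\section{Proofs of auxiliary propositions}\label{sec:aux}

In the first two proofs we write $r$ and $q$ for $r(\xi)$ and $q(\xi)$.

\begin{proof}[Proof of Proposition~\ref{prop:stop}]
The process $G_n=(r-yq)\one\{\sigma\le n\}$ is adapted, is dominated by an
integrable variable, and is constant from $\sigma$ on. Put
\[
Q_n=\esssup_{\tau>n}\E[G_\tau\mid\F(n)],\qquad U_n=\max\{G_n,Q_n\}.
\]
We use the standard properties of the Snell envelope \cite[Chapter VI]{Nev}:
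$U$ is a uniformly integrable supermartingale, $Q_n=\E[U_{n+1}\mid\F(n)]$, and
$U_t\ge\E[G_\tau\mid\F(t)]$ for every stopping time $\tau\ge t$.

On $\{n\ge\sigma\}$ we have $U_n=G_n$. Now work on $\{n<\sigma\}$, where
$G_n=0$. If $\rho(n)<y$, then $\E[G_\tau\mid\F(n)]\le0$ for every $\tau>n$, so
again $U_n=G_n$. If $Q_n<0$, then every $\tau>n$ satisfies
\[
\rho(n,\tau)\le y+\frac{Q_n}{1+\E[q\mid\F(n)]},
\]
including when its denominator vanishes, and so $\rho(n)<y$. Consequently
$\rho(n)\ge y$ implies $U_n=Q_n=\E[U_{n+1}\mid\F(n)]$.

Thus $U$ is a martingale from time $t$ until the finite time $\tau_y(t)$, at
which it equals $G$. Hence $U_t=\E[G_{\tau_y(t)}\mid\F(t)]$, and the result
follows from Eq.~\eqref{eq:event}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cal}]
Write $Y=Y(t)$ and $Z=Z(t)$. Fix $D\in\F(t)$ with $D\subset\{t<\sigma\}$, and
write $\E_D[\,\cdot\,;A]$ for the integral over $D\cap A$. For real $y<y'$ put
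$I=[y,y')$. Apply Proposition~\ref{prop:stop} at $y$ with $\tau=\tau_{y'}(t)$,
and at $y'$ with $\tau=\tau_y(t)$. This gives
\[
y\,\E_D[q;Y\in I]\le\E_D[r;Y\in I]\le y'\,\E_D[q;Y\in I].
\]
Therefore $|\E_D[r-Yq;Y\in I]|\le(y'-y)\,\E_D[q;Y\in I]$. Summing this bound
over finer and finer partitions of $I$ shows that $\E_D[r-Yq;Y\in I]=0$. As $D$
and $I$ are arbitrary, a monotone class argument gives $Z_1=YZ_2$ on
$\{t<\sigma,\,|Y|<\infty\}$.

For the infinite levels, apply Proposition~\ref{prop:stop} with $\tau=t$ and
with $\tau=\max\{\sigma,t\}$. We obtain, respectively,
\begin{align*}
0\le y\,\E_D[q;Y\ge y]&\le\E_D[r;Y\ge y]&&(y>0),\\
\E_D[r;Y<y]&\le y\,\E_D[q;Y<y]\le0&&(y<0).
\end{align*}
Let $y\to+\infty$ in the first line. Since $r$ is integrable,
$\E_D[q;Y=+\infty]=0$ and $\E_D[r;Y=+\infty]\ge0$. So $Z_2=0\le Z_1$ on
$\{t<\sigma,\,Y=+\infty\}$. In the same way the second line gives
$Z_1\le0=Z_2$ on $\{t<\sigma,\,Y=-\infty\}$.
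\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
The image $C$ of the nonnegative vectors under $z$ is a closed sector,
consisting of the vectors with polar angle in some interval
$[\theta_0,\theta_1]\subset[0,\pi]$ with $\theta_0<\theta_1$. The level of a
vector is the cotangent of its angle. If $\nu_1,\dots,\nu_m$ are ranked, the
vectors $z(\nu_l)$ can be assigned non-decreasing angles. We may truncate these
angles to $[\theta_0,\theta_1]$, since this affects only zero vectors. Hence
there are nonzero vectors $\zeta^l\in C$, arbitrarily close to the $z(\nu_l)$,
with strictly increasing angles in $(\theta_0,\theta_1)$.

By Hoffman's error bound \cite{Hof}, there is a constant $\kappa$ such that for
every $\nu\ge0$ and $\zeta\in C$, some $\nu'\ge0$ satisfies $z(\nu')=\zeta$ and
$\|\nu'-\nu\|\le\kappa\|\zeta-z(\nu)\|$. Apply this to each pair
$(\nu_l,\zeta^l)$. Then add a small positive vector to each $\nu'_l$, which
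keeps the angles strictly ordered, and normalize.
\end{proof}

\end{document}
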